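# Destabilization of Two-Dimensional Navier–Stokes Flows by Time Delay in the Convection: Attractor Dimension and Critical Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a delay $r$ in the convecting velocity stabilizes the 2D Navier–Stokes equation with viscosity $\nu$. Consider a bounded $C^2$ or convex polygonal domain $\Omega$ with no-slip walls, and steady forces with a large $H^{-1}$ Grashof number $G$. The largest possible dimension of the global attractor is shown to be of exact order $G+\theta G^2$, where $\theta=\nu r/|\Omega|$. Without delay the order is $G$. In a disk, each fixed nonzero, continuous, rotationally symmetric azimuthal force of one sign gives a dimension at least of order $\theta G^{3/2}$, once it is amplified so that $G$ and $\theta G$ are large. Finally, for small $\nu$, plane Couette flow in a 2D periodic channel is spectrally stable if $r\le c\sqrt\nu$ and unstable if $C\sqrt\nu\le r\le r_0$, where $c$, $C$ and $r_0$ are absolute constants.

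**Mathematics Subject Classification.** 35Q30, 35B41, 37L30, 76E05.

**Keywords.** Delayed Navier–Stokes equation, Global attractor, Fractal dimension, Instability index, Couette flow.

## 1. Introduction

If the convecting velocity in the Navier–Stokes equation is evaluated at an earlier time, then the equation becomes linear on each delay interval. This device has been used for time discretization [20], to obtain uniqueness in three dimensions for sufficiently regular data [4], and to model a lag in the transport of momentum [13]. Peralta and Simon [14] studied the optimal control of the resulting two-dimensional system, and they describe the delay as a regularization or a stabilization. The present paper asks whether the second description remains true at high Reynolds numbers. Does the delay preserve stable flows, and does it reduce the number of degrees of freedom?

Let $\Omega\subset\mathbb R^2$ be a bounded domain which is of class $C^2$ or a convex polygon. For $\nu,r>0$ and a time-independent force $f\in L^2(\Omega)^2$, consider

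$$
\begin{cases}
\partial_tu-\nu\Delta u+(u^r\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0&\text{in }(0,\infty)\times\Omega,\\
u=0&\text{on }(0,\infty)\times\partial\Omega,\\
u=z&\text{in }[-r,0]\times\Omega,
\end{cases}\tag{1.1}
$$

where $u^r(t)=u(t-r)$. The steady states are those of the classical equation, so only their stability can change. The relevant dimensionless parameters are

$$
G:=\frac{|\Omega|^{1/2}\|f\|_{V^*}}{\nu^2},\qquad \theta:=\frac{\nu r}{|\Omega|},
$$

where $V$ is the space of solenoidal fields in $H^1_0(\Omega)^2$.

For $r=0$, the dimension of the global attractor is at most of order $G$, see [2, 19]. Kostianko, Ilyin, Stone and Zelik [10] proved that this order is attained in smooth simply connected domains. With a delay in the convection, stability for large viscosity was obtained in [3, 15], and pullback attractors were studied in [7, 18]. Finite dimensionality is known for related delayed fluid models [16]. We are not aware of an earlier instability theorem for (1.1), or of a sharp bound for the dimension of its attractor.

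Our first result determines the largest dimension. For all $\nu,r>0$ and all $G$ above a threshold depending only on $\Omega$,

$$
c(G+\theta G^2)\le\sup_f\dim\mathcal A\le C(G+\theta G^2).\tag{1.2}
$$

The supremum is over forces with Grashof number $G$, the constants are absolute, and $\dim$ is either the Hausdorff or the fractal dimension, see Theorems 3.1 and 5.3. Thus every fixed delay raises the exponent from one to two.

The forces that attain (1.2) concentrate at small scales, but the classical bound is also exceeded by very simple forces. In the unit disk, fix a continuous $h\ge0$ with $h\not\equiv0$, and let $f$ be a positive multiple of $h(|x|)x^\perp$. Then $\dim\mathcal A\ge c_h\theta G^{3/2}$ whenever $G$ and $\theta G$ are large, see Theorem 4.4.

The third result concerns plane Couette flow in a two-dimensional periodic channel with moving walls. Without delay it is spectrally stable at every Reynolds number [17]. We show that, as $\nu\to0$, the smallest destabilizing delay has exact order $\sqrt\nu$, see Theorem 4.3. For $C\sqrt\nu\le r\le r_0$, the growth rate is bounded below independently of $\nu$ and $r$. The stability half of this theorem relies on an estimate of Chen, Li, Wei and Zhang [5].

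The mechanism is as follows. For a mode $e^{\lambda t}v$, the delay multiplies the term $(v\cdot\nabla)U$ of the linearization at $U$ by $e^{-\lambda r}$. When this factor is imaginary, the inviscid problem near a wall is self-adjoint and has neutral modes outside the continuous spectrum. A small change of the factor makes them grow.

Several ideas come from elsewhere. The linear growth of dimension with the delay goes back to Farmer's computations [6], and the spectral picture for large delay is described in [11]. Anikushin [1] used adapted metrics to estimate dimensions for delay equations in $\mathbb R^n$. Our metric depends on the future of the trajectory, which brings the Lieb–Thirring inequality into play at the energy level. The use of arrays of unstable vortices is due to [10].

Section 2 sets up the semiflow and the instability index, and Sect. 3 proves the upper bound. Parallel and circular flows are treated in Sect. 4, and the lower bound in (1.2) in Sect. 5. Two perturbation lemmas are proved in the Appendix.

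## 2. Analysis of the Semiflow and the Linearized Equation

### 2.1. Preliminaries

We mostly follow the notation of [14]. Let $H$ be the closure of $V$ in $L^2(\Omega)^2$, let $P$ be the Leray projection and $A$ the Stokes operator, and put $\|v\|_V=\|\nabla v\|_{L^2}$. We write $b(u,v,w)=((u\cdot\nabla)v,w)=\langle B(u,v),w\rangle$. Then

$$
\|B(u,v)\|_{V^*}\le\|u\|_{L^4}\|v\|_{L^4},\qquad \|v\|_{L^4}^2\le c\|v\|_H\|v\|_V.\tag{2.1}
$$

For an interval $I$, set $V^2(I)=L^2(I,V)\cap L^\infty(I,H)$ and $H^{2,1}(I)=L^2(I,D(A))\cap H^1(I,H)$. Also, $I_r=(-r,0)$, $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. In spectral problems all spaces are complexified, and inner products are antilinear in the second argument. The Hausdorff and fractal dimensions are denoted by $\dim_H\le\dim_F$.

### 2.2. The Global Attractor

The phase space is $\mathcal C:=C(\bar I_r,H)\cap L^2(I_r,V)$. For each $z\in\mathcal C$, problem (1.1) has a unique global solution in the energy class [14, Theorem 2.2]. Set $S(t)z:=u(t+\cdot)|_{\bar I_r}$. The next result is of a standard type, compare [7].

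**Proposition 2.1.** *Each $S(t):\mathcal C\to\mathcal C$ is smooth, and the semigroup has a global attractor $\mathcal A$. There is a constant $M$ such that every solution on $\mathcal A$ satisfies*

$$
\sup_t\|u(t)\|_V\le M,\qquad \int_0^t\|u(s)\|_V^2\,ds\le\frac{\nu^2G^2}{|\Omega|}\,t+M.\tag{2.2}
$$

*Proof.* On $(0,r)$, the map $v\mapsto(\partial_tv+\nu Av+B(z^r,v),v(0))$ is an isomorphism from $L^2(V)\cap H^1(V^*)$ onto $L^2(V^*)\times H$. By (2.1), it depends affinely and continuously on $z$. Hence $S(t)$ is smooth for $t\le r$, and then for all $t$.

Testing with $u$ and with $Au$, and using [14, Lemma 2.1(b)], we obtain

$$
\frac{d}{dt}\|u\|_H^2+\nu\|u\|_V^2\le\frac1\nu\|f\|_{V^*}^2,
$$

$$
\frac{d}{dt}\|u\|_V^2+\nu\|Au\|_H^2\le c\|u^r\|_H^2\|u^r\|_V^2\|u\|_V^2+c\|f\|_{L^2}^2 .
$$

The first inequality gives a bounded absorbing set in $\mathcal C$. The second one and the uniform Gronwall lemma give an absorbing set bounded in $H^{2,1}(I_r)$. This space embeds compactly in $\mathcal C$ and continuously in $C(\bar I_r,V)$. The attractor therefore exists [19, Theorem I.1.1], and (2.2) follows. □

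### 2.3. The Instability Index

The linearization of (1.1) along a solution $u$ is

$$
\partial_tv+\nu Av+B(u^r,v)+B(v^r,u)=0.\tag{2.3}
$$

Let $u=U$ be a steady state. We call $\lambda$ a *characteristic value* if

$$
\lambda v+\nu Av+B(U,v)+\mu B(v,U)=0\tag{2.4}
$$

has a nonzero solution $v\in V$ for $\mu=e^{-\lambda r}$. The *instability index* $N(U)$ is the complex dimension of the space of solutions of (2.3) that are finite sums of terms $t^je^{\lambda t}v$ with $\operatorname{Re}\lambda>0$.

**Proposition 2.2.** *For every steady state $U$ of (1.1), $\dim_H\mathcal A\ge N(U)$.*

*Proof.* Since $U\in D(A)$, the term $B(v^r,U)$ belongs to $L^2(H)$. By parabolic smoothing, the derivative of $S(2r)$ at $U$ maps $\mathcal C$ into $H^{2,1}(I_r)$, so it is compact. Its spectral subspace $E$ for the eigenvalues of modulus greater than one is thus finite-dimensional.

The solutions counted by $N(U)$ are analytic in $t$, so they are determined by their restrictions to $\bar I_r$. These restrictions lie in the complexification of $E$. Hence $\dim E\ge N(U)$.

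By the unstable manifold theorem [2], there is a local manifold of dimension $\dim E$ whose points have backward orbits converging to $U$. Such points belong to $\mathcal A$. □

## 3. Upper Bound for the Dimension of the Attractor

We use the volume contraction theorem [19, Theorem V.3.3] in the following form. Let a semigroup be uniformly differentiable on a compact invariant subset $\mathcal A$ of a Hilbert space, with differentials bounded on $\mathcal A$ for each time. Let $\operatorname{vol}_n(t)$ be the supremum over $\mathcal A$ of the factors by which the differentials at time $t$ expand $n$-dimensional volumes. Put $q_n=\limsup_{t\to\infty}t^{-1}\log\operatorname{vol}_n(t)$. If $q_n<0$, then

$$
\dim_F\mathcal A\le n\Big(1+\max_{j\le n}\frac{q_j^+}{|q_n|}\Big).\tag{3.1}
$$

**Theorem 3.1.** *There is an absolute constant $C$ such that $\dim_F\mathcal A\le C(G+\theta G^2)$ for all $\nu,r>0$ and all $f\in L^2(\Omega)^2$ with $G\ge1$.*

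*Proof. Step 1. Differentiability.* Embed $\mathcal C$ in the Hilbert space $\mathcal H:=H\times L^2(I_r,V)$ by $z\mapsto(z(0),z)$. On the attractor, $\|B(v^r,u)\|_{V^*}\le cM\|v^r\|_V$. Energy estimates on successive delay intervals then show that (2.3) is well posed in $\mathcal H$, uniformly on $\mathcal A$.

The difference $d=\tilde u-u$ of two solutions on $\mathcal A$ satisfies

$$\partial_td+\nu Ad+B(\tilde u^r,d)+B(d^r,u)=0.$$

Thus $\|d\|_{V^2(0,t)}\le c_t\|d_0\|_{\mathcal H}$, where $d_0$ is the initial state. Let $v$ solve (2.3) with data $d_0$. Then $d-v$ solves (2.3) with zero data and right-hand side $-B(d^r,d)$. Since

$$\|B(d^r,d)\|_{V^*}\le cM^{1/2}\|d^r\|_V\|d\|_H^{1/2},$$

we get $\|d-v\|_{V^2(0,t)}\le c_t\|d_0\|_{\mathcal H}^{3/2}$. This is uniform differentiability.

Moreover, $S(r)$ maps $\mathcal A$ onto itself and is Lipschitz from the norm of $\mathcal H$ to that of $\mathcal C$. It is therefore enough to bound the dimension in $\mathcal H$.

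*Step 2. An adapted metric.* Fix $0<\beta\le1/r$ and a solution $u$ on $\mathcal A$. For $w\in V$ and for a solution $v$ of (2.3), define

$$
Q_t(w):=\nu\|w\|_V^2+e^{\beta r}\int_\Omega|\nabla u(t)||w|^2\,dx,
$$

$$
E(t):=\|v(t)\|_H^2+\int_{t-r}^te^{2\beta(s-t)}Q_{s+r}(v(s))\,ds.
$$

By (2.1) and (2.2), $E(t)^{1/2}$ is equivalent to the $\mathcal H$-norm of the state of $v$ at time $t$, uniformly in $t$ and $u$. Differentiating, we find

$$
E'+2\beta E=2\beta\|v\|_H^2-2\nu\|v\|_V^2-2b(v^r,u,v)+Q_{t+r}(v)-e^{-2\beta r}Q_t(v^r).
$$

The Young inequality gives

$$2|b(v^r,u,v)|\le\int_\Omega|\nabla u|\big(e^{-\beta r}|v^r|^2+e^{\beta r}|v|^2\big)\,dx.$$

The part containing $v^r$ is absorbed by $e^{-2\beta r}Q_t(v^r)$. Hence

$$
E'+2\beta E\le-\nu\|v\|_V^2+\int_\Omega\Phi|v|^2\,dx,\qquad \Phi:=2\beta+e\big(|\nabla u(t)|+|\nabla u(t+r)|\big).\tag{3.2}
$$

*Step 3. Volumes.* Let $v_1,\dots,v_n$ solve (2.3), and let $\Gamma(t)$ be their Gram matrix for the quadratic form $E(t)$. If $\det\Gamma$ vanishes at some time, it vanishes afterwards.

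At almost every time with $\det\Gamma>0$, choose $n$ linear combinations of the $v_j$ that are orthonormal for $E(t)$. Let $w_1,\dots,w_n\in V$ be their values at time $t$. Since $E(t)\ge\|v(t)\|_H^2$, the operator $\sum_i(\cdot,w_i)w_i$ lies between $0$ and $1$. Extend $w_i$ and $\Phi$ by zero to $\mathbb R^2$.

The Lieb–Thirring inequality [12] states that the moduli of the negative eigenvalues of $-\nu\Delta-\Phi$ on $L^2(\mathbb R^2)$ have sum at most $c_{LT}\nu^{-1}\int\Phi^2$. Applying it to both components and using (3.2), we obtain

$$
\frac{d}{dt}\log\det\Gamma\le-2\beta n+\sum_{i=1}^n\Big(\int_\Omega\Phi|w_i|^2dx-\nu\|w_i\|_V^2\Big)\le-2\beta n+\frac{2c_{LT}}{\nu}\int_\Omega\Phi^2dx .
$$

The equivalence of norms changes $n$-volumes only by a factor independent of time. In view of (2.2),

$$
q_n\le\Lambda-\beta n,\qquad \Lambda:=C_1\Big(\frac{\beta^2|\Omega|}{\nu}+\frac{\nu G^2}{|\Omega|}\Big),
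$$

with $C_1$ absolute. Taking $n=\lceil2\Lambda/\beta\rceil$ in (3.1) gives $\dim_F\mathcal A\le4\Lambda/\beta+2$. The choice $\beta=\min\{1/r,\nu G/|\Omega|\}$ yields $\Lambda/\beta\le C_1(2G+\theta G^2)$, which proves the theorem. □

## 4. Analysis of Parallel and Circular Flows

In this section $\mu$ in (2.4) is first treated as an independent parameter. The relation $\mu=e^{-\lambda r}$ is imposed at the end.

### 4.1. Reduction to One Dimension

Let $J$ be $(0,\infty)$ or $\mathbb R$, and let $D=\partial_y+\delta$ with $0\le\delta\le1$. Let $W\in C^1(\bar J)$ be nonnegative, with $W'$ bounded and $|W'|^2/(1+W)\to0$ as $|y|\to\infty$. For $\xi\in\mathbb C$, put

$$
\langle\phi,\psi\rangle_\xi:=\int_J(W+\xi)\big(D\phi\,\overline{D\psi}+\phi\bar\psi\big)\,dy .
$$

Let $\mathcal Y_0$ consist of the $\phi\in H^1_0(J)$ with $\langle\phi,\phi\rangle_1<\infty$. Cutting off and mollifying shows that $C_c^\infty(J)$ is dense in $\mathcal Y_0$.

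Viscosity is represented by a nonnegative Hermitian form $\mathfrak v$ on a subspace $\mathcal Y\subset\mathcal Y_0$ that is complete for $\langle\cdot,\cdot\rangle_1+\mathfrak v$. The *inviscid* case is $\mathfrak v=0$ and $\mathcal Y=\mathcal Y_0$. We study the problem of finding $\phi\in\mathcal Y$ such that

$$
\langle\phi,\psi\rangle_\xi-i\mathfrak v(\phi,\psi)=\mu\int_JW'\phi\,\overline{D\psi}\,dy\qquad\forall\psi\in\mathcal Y.\tag{4.1}
$$

It arises from (2.4) in the following two situations.

*Circular flows.* Let $U=\omega(\rho)x^\perp$ in polar coordinates $(\rho,\alpha)$, where $\omega\ge0$. The domain is either the unit disk, or the plane with $\omega$ compactly supported. For an integer $m\ge2$, set

$$k=\sqrt{m^2-1},\qquad y=-k\log\rho,\qquad \delta=1/k,\qquad W=m\omega.$$

Take $v=\nabla^\perp(\phi e^{im\alpha})$ and $w=\nabla^\perp(\psi e^{im\alpha})$. Let $\mathcal Y$ be the set of $\phi$ for which $v\in H^1_0$. We have

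$$
(U\cdot\nabla)v=\omega(imv+v^\perp),\qquad (v\cdot\nabla)U=\omega v^\perp+\rho\,\omega_\rho v_\rho e_\alpha,
$$

where $v_\rho=-im\phi e^{im\alpha}/\rho$ is the radial component. Also,

$$
v^\perp\cdot\bar w=-\frac{im}{\rho}\partial_\rho(\phi\bar\psi),\qquad v\cdot\bar w-\frac1\rho\partial_\rho(\phi\bar\psi)=\frac{k^2}{\rho^2}\big(D\phi\,\overline{D\psi}+\phi\bar\psi\big).
$$

Integrating, with one integration by parts in the second line, gives

$$
\begin{aligned}
\lambda(v,w)+b(U,v,w)&=2\pi ik\,\langle\phi,\psi\rangle_\xi,\qquad \lambda=i\xi,\\
b(v,U,w)&=-2\pi ik\int_JW'\phi\,\overline{D\psi}\,dy,\\
\nu(\nabla v,\nabla w)&=2\pi k\,\mathfrak v(\phi,\psi),
\end{aligned}\tag{4.2}
$$

where

$$
\mathfrak v(\phi,\psi)=\nu k^2\int_Je^{2y/k}\Big(\phi''-\frac{m^2}{k^2}\phi\Big)\Big(\bar\psi''-\frac{m^2}{k^2}\bar\psi\Big)dy .
$$

Different angular modes do not interact. Hence each solution of (4.1) gives a solution of (2.4).

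*Couette flow.* Let $U=(x_2,0)$ in $(\mathbb R/2\pi\mathbb Z)\times(-1,1)$, with perturbations that vanish on the walls. For an integer $k\ge1$, take $v=\nabla^\perp(\phi e^{ikx_1})$ and $y=k(x_2+1)$. A direct computation gives (4.2) with

$$
\lambda=i(k+\xi),\quad \delta=0,\quad W=y,\quad \mathfrak v(\phi,\psi)=\nu k^2\int_J(\phi''-\phi)(\bar\psi''-\bar\psi)\,dy .
$$

Here $J=(0,\infty)$, and $\mathcal Y=H^2_0(0,2k)$, extended by zero. In both situations $\operatorname{Re}\lambda=-\operatorname{Im}\xi$.

### 4.2. The Vanishing Viscosity Limit

Let $\mathcal O:=\{\xi\ne0:-\pi<\arg\xi<\pi/2\}$. For $\xi\in\mathcal O$, the numbers $\xi$, $1$ and $-i$ lie in an open half-plane bounded by a line through the origin. Therefore

$$
|\langle\phi,\phi\rangle_\xi-i\mathfrak v(\phi,\phi)|\ge c_\xi\big(\langle\phi,\phi\rangle_1+\mathfrak v(\phi,\phi)\big),\tag{4.3}
$$

where $c_\xi>0$ depends only on $\xi$ and is locally bounded below. By the Lax–Milgram lemma, for each $g\in L^2(J)$ there is a unique $\phi\in\mathcal Y$ with

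$$
\langle\phi,\psi\rangle_\xi-i\mathfrak v(\phi,\psi)=\int_Jg\,\overline{D\psi}\,dy\qquad\forall\psi\in\mathcal Y.\tag{4.4}
$$

Define $K(\xi)g:=W'\phi$. Then $K$ is holomorphic from $\mathcal O$ to $\mathcal L(L^2(J))$. Problem (4.1) has a nonzero solution if and only if $1-\mu K(\xi)$ has a nontrivial kernel.

For every $R>0$,

$$
\int_{|y|>R}|W'\phi|^2dy\le\langle\phi,\phi\rangle_1\sup_{|y|>R}\frac{|W'|^2}{1+W}.\tag{4.5}
$$

Together with the Rellich theorem, this shows that $K(\xi)$ is compact. Moreover, $\|K(-it)\|\le c/t$ for $t>0$. By the analytic Fredholm theorem, for each fixed $\mu$ the points of $\mathcal O$ at which $1-\mu K$ is not invertible are isolated.

**Lemma 4.1.** *Let $K_n$ correspond to $(\delta_n,W_n,\mathcal Y_n,\mathfrak v_n)$, and let $K$ be the inviscid operator for $(\delta,W)$ on the same interval $J$. Assume the following.*

(a) *$\delta_n\to\delta$, and $W_n\to W$ in $C^1$ on compact subsets of $\bar J$.*

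(b) *$\lim_{R\to\infty}\limsup_n\sup_{|y|>R}|W_n'|^2/(1+W_n)=0$.*

(c) *Each $\psi\in C_c^\infty(J)$ lies in $\mathcal Y_n$ for large $n$, and $\mathfrak v_n(\psi,\psi)\to0$.*

*Then $\|K_n-K\|\to0$ locally uniformly in $\mathcal O$.*

*Proof.* Let $\xi_n\to\xi\in\mathcal O$ and $g_n\rightharpoonup g$ in $L^2(J)$, and let $\phi_n$ be the corresponding solutions of (4.4). By (4.3), the quantities

$$\int_J(1+W_n)(|D_n\phi_n|^2+|\phi_n|^2)\,dy\quad\text{and}\quad\mathfrak v_n(\phi_n,\phi_n)$$

are bounded. Along a subsequence, $\phi_n\to\phi$ weakly in $H^1_0(J)$ and strongly in $L^2$ on bounded intervals. Lower semicontinuity gives $\phi\in\mathcal Y_0$.

By (c) and the Cauchy–Schwarz inequality, $\mathfrak v_n(\phi_n,\psi)\to0$ for $\psi\in C_c^\infty(J)$. By density, $\phi$ is the unique inviscid solution of (4.4). Now (b) and (4.5) give $K_n(\xi_n)g_n\to K(\xi)g$ strongly. We also have $K(\xi_n)g_n\to K(\xi)g$, by compactness and continuity. Since $\xi_n$ and $g_n$ were arbitrary, the claim follows. □

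### 4.3. The Inviscid Problem at a Wall

Let $K_*$ be the inviscid operator for $J=(0,\infty)$, $\delta=0$ and $W=y$.

**Lemma 4.2.** *There is $\xi_0>0$ such that $2i$ is an eigenvalue of $K_*(\xi_0)$. There are also $\xi_*$ and $\mu_*$, with $\operatorname{Im}\xi_*<0$ and $|\mu_*|=1$, such that $1-\mu_*K_*(\xi_*)$ is not invertible.*

*Proof.* Let $\xi>0$. The operator $K_*(\xi)$ maps $L^2(J)$ into $\mathcal Y_0$, so its nonzero eigenvalues and their multiplicities can be computed in $\mathcal Y_0$. There it is compact and satisfies

$$\langle K_*\phi,\psi\rangle_\xi=\int_J\phi\bar\psi'\,dy=-\langle\phi,K_*\psi\rangle_\xi.$$

It is thus skew-adjoint, and it has the eigenvalue $i\kappa(\xi)$, where

$$
\kappa(\xi):=\max_{\phi\in\mathcal Y_0\setminus\{0\}}\frac{\operatorname{Im}\int_0^\infty\phi\bar\phi'\,dy}{\int_0^\infty(y+\xi)(|\phi'|^2+|\phi|^2)\,dy}>0 .
$$

This eigenvalue is simple, because its eigenfunctions solve a second-order equation that is regular at $y=0$, with $\phi(0)=0$. The function $\kappa$ is continuous and strictly decreasing, and $\kappa(\xi)\le1/(2\xi)$.

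We claim that $\kappa(\xi)\to\infty$ as $\xi\to0$. Fix a real nonzero $\chi\in C_c^\infty(\mathbb R)$. For $\sigma,T>0$, take $\phi(y)=y^{-i\sigma}\chi(\sigma\log y+T)$. Then

$$
\operatorname{Im}\int_0^\infty\phi\bar\phi'\,dy=\int_{\mathbb R}\chi^2,\qquad \int_0^\infty y|\phi'|^2dy=\sigma\int_{\mathbb R}(\chi'^2+\chi^2).
$$

Furthermore, $\int y|\phi|^2dy\to0$ as $T\to\infty$. Letting first $\xi\to0$ and then $T\to\infty$ gives $\kappa(0+)\ge c/\sigma$ for every $\sigma>0$. This proves the claim.

Hence there are $\xi_0,\xi_1>0$ with $\kappa(\xi_0)=2$ and $\kappa(\xi_1)=1$. By simplicity, $\kappa$ extends to a nonconstant holomorphic function near $\xi_1$, and $i\kappa(\xi)$ remains an eigenvalue.

By the open mapping theorem, $\kappa$ takes a nonreal value of modulus one at some point near $\xi_1$. This point is not real. Since $\kappa(\bar\xi)=\overline{\kappa(\xi)}$, we may choose it in the lower half-plane. Call it $\xi_*$, and put $\mu_*=1/(i\kappa(\xi_*))$. □

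### 4.4. The Critical Delay for Couette Flow

We use the following special case of the space-time estimates of Chen, Li, Wei and Zhang [5] for the no-slip channel. There are absolute constants $\nu_1,C_1>0$ with this property. Suppose that $\nu\le\nu_1$, $k\ne0$ and $\nu k^2\le1$. If $v$ and $g$ have wave number $k$ in $x_1$ and

$$\partial_tv+\nu Av+B(U,v)+B(v,U)=Pg,\qquad v(0)=0,$$

then

$$
\|v\|_{L^2(0,\infty;L^2)}\le C_1(\nu k^2)^{-1/2}\|g\|_{L^2(0,\infty;L^2)}.\tag{4.6}
$$

By causality, the same estimate holds on every interval $(0,T)$.

**Theorem 4.3.** *Let $U=(x_2,0)$ in $(\mathbb R/2\pi\mathbb Z)\times(-1,1)$, with perturbations vanishing on the walls. There are absolute constants $c,C,r_0,\gamma>0$ such that the following hold for $0<\nu\le\nu_1$.*

(a) *If $0\le r\le c\sqrt\nu$, then every characteristic value has negative real part.*

(b) *If $C\sqrt\nu\le r\le r_0$, then some characteristic value has real part at least $\gamma$.*

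*Proof.* (a) Suppose that $v\neq0$ solves (2.4) with $\operatorname{Re}\lambda\ge0$, so that $|\mu|\le1$. We may assume that $v$ has a single wave number $k$. If $k=0$, then $v_2=0$, both convective terms vanish, and $\lambda<0$. Thus $k\ne0$.

Testing (2.4) with $v$, and using $|\int v_2\bar v_1|\le\frac12\|v\|_{L^2}^2$, we find

$$\operatorname{Re}\lambda+\nu k^2\le\tfrac12,\qquad|\operatorname{Im}\lambda|\le|k|+\tfrac12.$$

It follows that $|1-\mu|\le|\lambda|r\le2|k|r$.

The function $e^{\lambda t}v$ solves the undelayed linearized equation with force $(1-\mu)e^{\lambda t}(v_2,0)$. Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Apply (4.6) to $\chi(t)e^{\lambda t}v$ on $(0,T)$, divide by $\|e^{\lambda t}\|_{L^2(0,T)}$, and let $T\to\infty$. The contribution of $(0,1)$ disappears, and

$$
1\le C_1(\nu k^2)^{-1/2}|1-\mu|\le2C_1r\nu^{-1/2}.
$$

This is impossible if $c<1/(2C_1)$.

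(b) Choose a closed disk $\Delta\subset\{\operatorname{Im}\xi<0\}$ centered at $\xi_*$, such that $F:=1-\mu_*K_*$ is invertible on $\partial\Delta$. Write $\mu_*=e^{-i\sigma}$ with $0<\sigma\le2\pi$, and take $k=\lceil\sigma/r\rceil$. Let $K_{k,\nu}$ be the operator of Sect. 4.2 for the Couette flow with this wave number.

If $r\to0$ and $\nu/r^2\to0$, then $k\to\infty$, $kr\to\sigma$ and $\nu k^2\to0$. By Lemma 4.1,

$$
1-e^{-i(k+\xi)r}K_{k,\nu}(\xi)\to F(\xi)\quad\text{uniformly on }\Delta .
$$

Suppose that $r$ and $\nu/r^2$ are below suitable absolute constants. Then Lemma 7.1 gives $\xi\in\Delta$ at which the operator on the left has a nontrivial kernel. The number $\lambda=i(k+\xi)$ is a characteristic value, and $\operatorname{Re}\lambda\ge\gamma:=\min_\Delta|\operatorname{Im}\xi|$. □

### 4.5. Fixed Forces in a Disk

**Theorem 4.4.** *Let $\Omega$ be the unit disk, and let $h\in C([0,1])$ satisfy $h\ge0$ and $h\not\equiv0$. There is $c_h>0$ with the following property. If $f=a\,h(|x|)x^\perp$ with $a>0$, and if $G\ge1/c_h$ and $\theta G\ge1/c_h$, then*

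$$\dim_H\mathcal A\ge c_h\,\theta G^{3/2}.$$

*Proof.* The field $U=\omega(\rho)x^\perp$ determined by

$$
\omega(1)=0,\qquad \omega'(\rho)=-\frac{a}{\nu\rho^3}\int_0^\rho s^3h(s)\,ds
$$

satisfies $-\nu\Delta U=f$. Since $(U\cdot\nabla)U$ is a gradient, $U$ is a steady state.

The wall shear $|\omega'(1)|$ equals $\nu G$ times a positive constant depending on $h$. Rescale time so that $\omega'(1)=-1$. The profile $\omega$ then depends only on $h$. Up to constants depending on $h$, the new viscosity $\nu'$ equals $1/G$ and the new delay $r'$ equals $\theta G$.

As $\omega$ is nonincreasing and $\omega'(1)=-1$, we have $\omega(\rho)\ge c(1-\rho)$. The profiles $W_m(y)=m\omega(e^{-y/k})$ therefore satisfy

$$W_m\ge c\min\{y,k\},\qquad |W_m'|\le C.$$

They converge to $y$ in $C^1$ on compact sets as $m\to\infty$. By Lemma 4.1, the corresponding operators $K_{m,\nu'}$ converge to $K_*$, locally uniformly in $\mathcal O$, as $m\to\infty$ and $\nu'm^2\to0$.

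Apply Lemma 7.2 to $\lambda\mapsto K_*(-i\lambda)$ at $\lambda_0=i\xi_0$, where the eigenvalue $2i$ has modulus greater than one. We obtain $\eta,\varepsilon,m_0>0$, depending only on $h$, with the following property. If $r'\ge\eta^{-2}$ and $m_0\le m\le\varepsilon(\nu')^{-1/2}$, then the angular mode $m$ carries at least $\eta r'/10$ distinct characteristic values with positive real part.

The solutions obtained from different pairs $(m,\lambda)$ are linearly independent. For large $G$ this gives

$$N(U)\ge c\,r'(\nu')^{-1/2}\ge c_h\theta G^{3/2},$$

and Proposition 2.2 completes the proof. □

## 5. Optimality of the Upper Bound

We construct a compactly supported vortex that is unstable both for large and for small delays. Copies of it are then placed in $\Omega$. The disk of radius $R$ about the origin is denoted by $B_R$.

### 5.1. An Unstable Vortex

**Lemma 5.1.** *There are $\nu_0>0$ and a circular flow $U_0\in C_c^\infty(B_2)^2$ such that (2.4), posed in $\mathbb R^2$ with $U=U_0$ and $\nu=\nu_0$, has a nonzero solution in $H^1$ in each of the following cases:*

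(a) *for some $\lambda_0\in i\mathbb R\setminus\{0\}$ and some $\mu$ with $0<|\mu|<1$;*

(b) *for some $\lambda_1$ with $\operatorname{Re}\lambda_1>0$, and $\mu=1$.*

*Proof.* Take $m=2$, so that $\delta=1/\sqrt3$. Let $W_n$ be smooth with $0\le W_n\le2$, equal to $0$ for $y\le-1/n$ and to $2$ for $y\ge1/n$. The corresponding circular flows belong to $C_c^\infty(B_2)^2$.

Consider first the inviscid problem. In the manner of Howard [9], put $\phi=(W_n+\xi)^\mu\chi$, using the principal branch. With $s=1+\mu$ and $\sigma=(W_n+\xi)^s$, we have

$$(W_n+\xi)D\phi-\mu W_n'\phi=\sigma D\chi.$$

Setting $\zeta=\sigma D\chi$, problem (4.1) becomes

$$
\chi'=-\delta\chi+\sigma^{-1}\zeta,\qquad \zeta'=\sigma\chi+\delta\zeta .
$$

Where $\sigma$ is constant, the exponents are $\pm\sqrt{1+\delta^2}=\pm2\delta$. The decaying solutions are characterized by

$$\zeta=3\delta\xi^s\chi\quad(y\le-1/n),\qquad \zeta=-\delta(2+\xi)^s\chi\quad(y\ge1/n).$$

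The transfer matrix across $[-1/n,1/n]$ is holomorphic in $(\xi,s)\in\mathcal O\times\mathbb C$, and it tends to the identity locally uniformly. Hence nonzero solutions correspond to the zeros of holomorphic functions $E_n$ that converge locally uniformly to

$$
E(\xi,s)=3\xi^s+(2+\xi)^s .
$$

For $\xi=2/(e^6-1)$, the function $E(\xi,\cdot)$ vanishes at $s=(\log3+i\pi)/6$, and there $0<|s-1|^2<0.95$. Also, $E(\xi,2)=4(\xi^2+\xi+1)$ vanishes at $\xi=e^{-2\pi i/3}$, which lies in the lower half-plane. By the Hurwitz theorem, applied in $s$ and in $\xi$ respectively, both zeros persist for $E_n$ when $n$ is large. Fix such an $n$.

Now let $\nu\to0$ with this profile. Lemma 4.1 applies, since $W_n'$ has compact support. Use Lemma 7.1 in the variable $\mu$ for the first zero and in the variable $\xi$ for the second. Both persist for a sufficiently small viscosity $\nu_0$. Recalling that $\lambda=i\xi$ gives (a) and (b). □

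### 5.2. Arrays of Vortices

Let $\Omega'$ be a domain containing $n$ disjoint disks $x_j+B_L$, where $L\ge4$. Set $U=\sum_jU_0(\cdot-x_j)$. On the solenoidal fields in $H^1_0(\Omega')^2$, consider the form

$$
\mathfrak b_\lambda(v,w):=\lambda(v,w)+\nu_0(\nabla v,\nabla w)+b(U,v,w).
$$

The number $b(U,v,v)$ is imaginary, and its modulus is at most $\|U_0\|_{L^\infty}\|v\|_{L^2}\|\nabla v\|_{L^2}$. Taking real and imaginary parts, we obtain

$$
|\mathfrak b_\lambda(v,v)|\ge c_\lambda\|v\|_{H^1}^2\qquad\text{if }\operatorname{Re}\lambda\ge0,\ \lambda\ne0.\tag{5.1}
$$

By perturbation, (5.1) holds locally uniformly on an open neighborhood $\mathcal N$ of this set. Neither $\mathcal N$ nor $c_\lambda$ depends on $\Omega'$, $n$ or $L$.

Let $Z=L^2(B_2)^2$, and identify $g\in Z^n$ with a field supported in $\bigcup_j(x_j+B_2)$. For $\lambda\in\mathcal N$, define $v=\mathcal R_n(\lambda)g$ by $\mathfrak b_\lambda(v,w)=-(g,w)$ for all $w$. Put

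$$\mathcal K_n(\lambda)g:=(v\cdot\nabla)U\in Z^n.$$

This operator is compact and holomorphic in $\lambda$. Equation (2.4) has a nonzero solution if and only if $1-\mu\mathcal K_n(\lambda)$ has a nontrivial kernel. We write $\mathcal R$ and $\mathcal K$ for the operators of a single vortex in $\mathbb R^2$.

**Lemma 5.2.** *As $L\to\infty$, $\|\mathcal K_n(\lambda)-\mathcal K(\lambda)^{\oplus n}\|\to0$, uniformly in $n$, in $\Omega'$, in the centers $x_j$, and for $\lambda$ in compact subsets of $\mathcal N$.*

*Proof.* Let $A_j=x_j+(B_L\setminus B_{L/2})$, and fix $\chi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. A solenoidal $H^1$ field $w$ on $x_j+B_L$ has a stream function $\psi$ with zero mean on $A_j$. Set

$$T_jw:=\nabla^\perp\big(\chi((\cdot-x_j)/L)\,\psi\big).$$

Then $T_jw=w$ on $x_j+B_{L/2}$. The Poincaré inequality gives $\|T_jw\|_{H^1(A_j)}\le c\|w\|_{H^1(A_j)}$, with $c$ independent of $L$.

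Given $g=(g_j)$, let $v_j$ be the translate of $\mathcal R(\lambda)g_j$ to the center $x_j$. The operator $\mathcal R(\lambda):Z\to H^1(\mathbb R^2)^2$ is compact and continuous in $\lambda$. Hence $\|v_j\|_{H^1(A_j)}\le\varepsilon_L\|g_j\|_Z$, where $\varepsilon_L\to0$ locally uniformly in $\lambda$.

Let $w$ be a solenoidal field in $H^1_0(\Omega')^2$. The equation for $v_j$, tested with $T_jw$, reads $\mathfrak b_\lambda(v_j,T_jw)=-(g_j,w)$. The integrands of $\mathfrak b_\lambda(v_j,T_jw)$ and $\mathfrak b_\lambda(T_jv_j,w)$ differ only on $A_j$. Therefore

$$
|\mathfrak b_\lambda(T_jv_j,w)+(g_j,w)|\le c\,\varepsilon_L\|g_j\|_Z\|w\|_{H^1(A_j)}.
$$

Sum over $j$, using that the annuli are disjoint. By (5.1), the field $\tilde v=\sum_jT_jv_j$ satisfies

$$\|\tilde v-\mathcal R_n(\lambda)g\|_{H^1}\le c\,\varepsilon_L\|g\|_{Z^n}.$$

Since $(\tilde v\cdot\nabla)U=\mathcal K(\lambda)^{\oplus n}g$, the lemma follows. □

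### 5.3. The Lower Bound

**Theorem 5.3.** *There are an absolute constant $c>0$ and a number $G_\Omega$, depending only on $\Omega$, with the following property. For all $\nu,r>0$ and $G\ge G_\Omega$, there is a force $f\in C_c^\infty(\Omega)^2$ with Grashof number $G$ such that*

$$\dim_H\mathcal A\ge c(G+\theta G^2).$$

*Proof. Step 1. Choice of constants.* By Lemma 5.1(a), $\mathcal K(\lambda_0)$ has an eigenvalue of modulus greater than one. Let $\eta$ be given by Lemma 7.2, small enough that $\{|\lambda-\lambda_0|\le\eta\}\subset\mathcal N$.

By Lemma 5.1(b), $F:=1-\mathcal K$ is not invertible at $\lambda_1$. This point is isolated, since $\mathcal K(\lambda)\to0$ as $\lambda\to+\infty$. Choose a closed disk $\Delta\subset\{\operatorname{Re}\lambda>0\}$ about $\lambda_1$, with $F$ invertible on $\partial\Delta$. Let $\varepsilon$ and $p$ be given by Lemma 7.1.

Fix $L$ so large that the error in Lemma 5.2 is at most $\min\{\eta,\varepsilon/2\}$ on both disks. All these choices are absolute.

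*Step 2. Scaling.* Put $c_0=\|\nabla U_0\|_{L^2}/\nu_0$ and $c_1=1/(3Lc_0)$. For an integer $1\le n\le c_1G$, let $\ell=c_0(n|\Omega|)^{1/2}/G$. Then $\ell\to0$ as $G\to\infty$, uniformly in $n$.

For small $\ell$, a square grid shows that $\Omega$ contains at least $|\Omega|/(8L^2\ell^2)$ disjoint disks of radius $L\ell$. This number is at least $n$, by the choice of $c_1$. Let $a_1,\dots,a_n$ be the centers of $n$ of these disks, and set

$$
U(x)=\frac{\nu}{\nu_0\ell}\sum_{j=1}^nU_0\Big(\frac{x-a_j}{\ell}\Big),\qquad f=-\nu\Delta U .
$$

The field $(U\cdot\nabla)U$ is a gradient, so $U$ is a steady state. Since $\|f\|_{V^*}=\nu\|U\|_V$, the Grashof number is exactly $G$.

Measure lengths in units of $\ell$ and time in units of $\nu_0\ell^2/\nu$. We are then in the setting of Sect. 5.2, with delay

$$
r'=\frac{\theta G^2}{\nu_0c_0^2\,n}.
$$

*Step 3. Small delays.* Suppose that $\theta G\le c_2$, where $c_2$ is a small absolute constant. Take $n=\lfloor c_1G\rfloor$. Then $r'\le Cc_2$. For $c_2$ small enough,

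$$\tilde F(\lambda):=1-e^{-\lambda r'}\mathcal K_n(\lambda)$$

is within $\varepsilon$ of $F^{\oplus n}$ on $\partial\Delta$. By Lemma 7.1, the operator $\Pi=\oint_{\partial\Delta}p\,\tilde F^{-1}d\lambda$ has rank at least $n$.

For $g\in Z^n$, define

$$
v(t)=\oint_{\partial\Delta}p(\lambda)e^{\lambda t}\,\mathcal R_n(\lambda)\tilde F(\lambda)^{-1}g\,d\lambda .
$$

Inserting $v$ in the left-hand side of (2.3) gives $-\oint p(\lambda)e^{\lambda t}Pg\,d\lambda=0$. By the residue theorem, $v$ is a finite sum of terms $t^je^{\lambda t}w$ with $\lambda\in\Delta$. Finally,

$$
(v(-r')\cdot\nabla)U=\oint_{\partial\Delta}p\,(\tilde F^{-1}-1)g\,d\lambda=\Pi g .
$$

These solutions therefore span a space of dimension at least $n$. Thus $N(U)\ge\lfloor c_1G\rfloor\ge c(G+\theta G^2)$.

*Step 4. Large delays.* Suppose that $\theta G>c_2$, and take $n=1$. Then $r'\ge c_2G/(\nu_0c_0^2)$, which exceeds $\eta^{-2}$ if $G_\Omega$ is large. Lemma 7.2, applied with $\tilde K=\mathcal K_1$, gives

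$$N(U)\ge\eta r'/10\ge c\,\theta G^2\ge c'(G+\theta G^2).$$

In both cases Proposition 2.2 completes the proof. □

## 6. Conclusion

At high Reynolds numbers, a delay in the convection cannot be regarded as a general stabilization of the two-dimensional equation. The largest attractor dimension keeps its classical order $G$ precisely when $\theta G$ stays bounded, and it has order $\theta G^2$ otherwise. Plane Couette flow is destabilized by a delay that tends to zero with the viscosity.

We have not estimated the constants, so the results do not indicate at which Reynolds numbers these effects set in. They also do not exclude that a particular unstable flow is stabilized by a suitable delay. Two questions remain open. The first is whether the exponent $3/2$ in Theorem 4.4 is optimal for those forces. The second is whether the wall instability occurs for every smooth steady flow with nonzero wall shear, without symmetry.

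## 7. Appendix

The first lemma is a version of the operator Rouché theorem of Gohberg and Sigal [8], with constants that are uniform in the number of copies. Below, $Z$ is a complex Hilbert space.

**Lemma 7.1.** *Let $F$ be holomorphic near a closed disk $\Delta$, with values of the form identity minus a compact operator on $Z$. Suppose that $F$ is invertible on $\partial\Delta$ but not at every point of $\Delta$. Then there are $\varepsilon>0$ and a polynomial $p$ with the following property.*

*Let $n\ge1$, and let $\tilde F$ be a function of the same type on $Z^n$ with $\|\tilde F-F^{\oplus n}\|\le\varepsilon$ on $\partial\Delta$. Then $\tilde F$ is invertible on $\partial\Delta$, and $\oint_{\partial\Delta}p\,\tilde F^{-1}d\zeta$ has rank at least $n$. In particular, $\tilde F$ has a nontrivial kernel at some interior point of $\Delta$.*

*Proof.* By the analytic Fredholm theorem, $F^{-1}$ is meromorphic with finitely many poles in $\Delta$, and there is at least one. Choose $p$ so that $pF^{-1}$ has exactly one pole there, which is simple. Then $\Pi_0=\oint p\,F^{-1}d\zeta\ne0$.

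Take a unit vector $g$ with $\Pi_0g\ne0$. On the $n$-dimensional space $(\mathbb Cg)^n$, the operator $\Pi_0^{\oplus n}$ multiplies norms by $\|\Pi_0g\|$. For small $\varepsilon$, the Neumann series gives

$$\|\tilde F^{-1}-(F^{-1})^{\oplus n}\|\le c\,\varepsilon\quad\text{on }\partial\Delta,$$

with $c$ independent of $n$. After decreasing $\varepsilon$, the operator $\oint p\,\tilde F^{-1}d\zeta$ is injective on $(\mathbb Cg)^n$. The last assertion follows from the Cauchy theorem and the Fredholm alternative. □

The second lemma is the form of the large-delay principle [11] that we need.

**Lemma 7.2.** *Let $K$ be holomorphic near $\lambda_0\in i\mathbb R$, with compact values on $Z$. Suppose that $K(\lambda_0)$ has an eigenvalue $\kappa$ with $|\kappa|>1$. Then every sufficiently small $\eta>0$ has the following property.*

*Let $\tilde K$ be holomorphic and compact-valued near $\{|\lambda-\lambda_0|\le\eta\}$, with $\|\tilde K-K\|\le\eta$ on that disk. If $r\ge\eta^{-2}$, then $1-e^{-\lambda r}\tilde K(\lambda)$ has a nontrivial kernel for at least $\eta r/10$ distinct $\lambda$ with $\operatorname{Re}\lambda>0$.*

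*Proof.* Let $e^{\zeta_0}=\kappa$. Choose a closed disk $\Delta\subset\{\operatorname{Re}\zeta>0\}$ about $\zeta_0$, of radius less than one, such that $F(\zeta)=1-e^{-\zeta}K(\lambda_0)$ is invertible on $\partial\Delta$.

For small $\eta$ and $r\ge\eta^{-2}$, there are at least $\eta r/10$ integers $j$ with $|2\pi ij/r-\lambda_0|\le\eta/2$. For such $j$ and for $\zeta\in\Delta$, the point $\lambda=(\zeta+2\pi ij)/r$ satisfies

$$|\lambda-\lambda_0|\le\eta,\qquad \operatorname{Re}\lambda>0,\qquad e^{-\lambda r}=e^{-\zeta}.$$

Hence $1-e^{-\lambda r}\tilde K(\lambda)$ differs from $F(\zeta)$ by at most $c\eta$. Lemma 7.1 with $n=1$ gives one root for each $j$. These roots are distinct, because the disks $\Delta+2\pi ij$ are disjoint. □

## References

[1] Anikushin, M.: Variational description of uniform Lyapunov exponents via adapted metrics on exterior products. arXiv:2304.05713

[2] Babin, A.V., Vishik, M.I.: Attractors of Evolution Equations. North-Holland, Amsterdam (1992)

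[3] Bessaih, H., Garrido-Atienza, M.J.: Longtime behavior for 3D Navier–Stokes equations with constant delays. arXiv:1906.06108

[4] Bessaih, H., Garrido-Atienza, M.J., Schmalfuß, B.: On 3D Navier–Stokes equations: regularization and uniqueness by delays. Physica D **376–377**, 228–237 (2018)

[5] Chen, Q., Li, T., Wei, D., Zhang, Z.: Transition threshold for the 2-D Couette flow in a finite channel. Arch. Ration. Mech. Anal. **238**, 125–183 (2020). arXiv:1808.08736

[6] Farmer, J.D.: Chaotic attractors of an infinite-dimensional dynamical system. Physica D **4**, 366–393 (1982)

[7] García-Luengo, J., Marín-Rubio, P., Planas, G.: Attractors for a double time-delayed 2D-Navier–Stokes model. Discrete Contin. Dyn. Syst. **34**, 4085–4105 (2014)

[8] Gohberg, I.C., Sigal, E.I.: An operator generalization of the logarithmic residue theorem and the theorem of Rouché. Math. USSR-Sb. **13**, 603–625 (1971)

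[9] Howard, L.N.: Note on a paper of John W. Miles. J. Fluid Mech. **10**, 509–512 (1961)

[10] Kostianko, A., Ilyin, A., Stone, D., Zelik, S.: Multi-vortices and lower bounds on the attractor dimensions for 2D Navier–Stokes equations. arXiv:2507.04645

[11] Lichtner, M., Wolfrum, M., Yanchuk, S.: The spectrum of delay differential equations with large delay. SIAM J. Math. Anal. **43**, 788–802 (2011)

[12] Lieb, E.H., Thirring, W.E.: Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In: Studies in Mathematical Physics, pp. 269–303. Princeton University Press, Princeton (1976)

[13] Liu, W.: Asymptotic behavior of solutions of time-delayed Burgers' equation. Discrete Contin. Dyn. Syst. Ser. B **2**, 47–56 (2002)

[14] Peralta, G., Simon, J.S.: Optimal control for the Navier–Stokes equation with time delay in the convection: analysis and finite element approximations. J. Math. Fluid Mech. **23**, 56 (2021)

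[15] Planas, G., Hernández, E.: Asymptotic behaviour of two-dimensional time-delayed Navier–Stokes equations. Discrete Contin. Dyn. Syst. **21**, 1245–1258 (2008)

[16] Qin, Y., Su, K.: Upper estimates on Hausdorff and fractal dimensions of global attractors for the 2D Navier–Stokes–Voight equations with a distributed delay. Asymptot. Anal. **111**, 179–199 (2019)

[17] Romanov, V.A.: Stability of plane-parallel Couette flow. Funct. Anal. Appl. **7**, 137–146 (1973)

[18] Su, K., Yang, X.: Robustness of pullback attractors for 2D incompressible Navier–Stokes equations with delay. J. Partial Differ. Equ. **37**(1) (2024)

[19] Temam, R.: Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd edn. Springer, New York (1997)

[20] Varnhorn, W.: Time delay and finite differences for the non-stationary non-linear Navier–Stokes equations. Math. Methods Appl. Sci. **15**, 89–108 (1992)
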